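# A Short Convergence Proof for Hammerstein Nonlinearity Estimates Based on Ordered Observations

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Greblicki's convergence theorem for a kernel estimate of the Hammerstein nonlinearity computed from ordered observations is given a short proof. The input is i.i.d. with a density bounded away from zero on $[-1,1]$, the linear part is stable, and the disturbance is white and independent of the input. For a bounded integrable kernel with unit integral and a bandwidth such that $h\to0$ and $nh\to\infty$, the mean integrated square error of the first, Gasser–Müller, estimate tends to zero for every bounded Borel characteristic. The main step is that subtracting a running mean makes the terms caused by the dynamics orthogonal. The second, Priestley–Chao, estimate converges if, in addition, the kernel has bounded variation or the input density is square integrable. An example shows that Greblicki's theorem on this second estimate is false without an additional assumption. His interior convergence rates, for smooth characteristics and compactly supported kernels with vanishing moments, are recovered for both estimates, with a kernel of bounded variation for the second.**

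## I. Introduction

A Hammerstein system passes its input through a memoryless nonlinearity and then through a linear filter. When no parametric model of the nonlinearity is available, it can be recovered, up to scale and shift, by regressing the output on the input. Greblicki and Pawlak did this with the kernel regression estimate [2], and later with Fourier series computed from ordered observations [3]. Their monograph [4] surveys the field.

Greblicki [1] examined two kernel estimates in which each output is weighted by means of the spacing between neighboring input values. They go back to Gasser and Müller [5] and to Priestley and Chao [6]. Mack and Müller [7] treated the first for independent pairs of observations. In a dynamic system, the regression error is a filtered function of past inputs, and the weights depend on those same inputs. This difficulty is handled in [1] by bounding conditional moments of rearranged state vectors and summing over the arrival times of four order statistics. That argument is combined with the Dirichlet law of spacings and separate integral bounds for each estimate.

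Here the observations stay in their order of arrival. The weight of the output at time $i$ does not change when the earlier inputs are permuted. Consequently, once a running mean is subtracted from the signal entering the filter, the weighted terms at each lag are *exactly orthogonal*. The running means are small enough for the triangle inequality. No covariance of rearranged observations has to be estimated, and the only distributional fact needed about spacings is the probability that an interval is empty.

This proves the main result, [1, Theorem 5.1], under its own assumptions on the input, the filter, the noise, the kernel, and the bandwidth. The piecewise Lipschitz condition on the characteristic is weakened to boundedness. No result of [1] is used.

The second estimate is treated by comparing it with the first. We do not prove [1, Theorem 5.2] as printed, because it is false: Section VII gives a counterexample. We prove it under either of two further conditions. One holds for every kernel of bounded variation, and so for all the kernels proposed in [1]. The other is that the input density be square integrable. The rates of [1, Section VI] are obtained under the smoothness and kernel assumptions made there.

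Centering by a running mean is not new. It is the martingale of sampling without replacement, see Serfling [8]. Pozdnyakov and Steele [9] trace it to Garsia and attach non-anticipating multipliers to it. Waudby-Smith and Ramdas [10] and Barber [11] use the same differences as we do, in reversed order. Our contribution is to notice that causality of the filter makes the spacing weights admissible multipliers. The approximation step in Lemma 5.1 follows Stone [12]. Our comparison of proofs is with [1]; those in [3] and [4] were not available to us for a detailed comparison.

## II. Identification Problem

The following assumptions hold throughout. The inputs $U_k$, $k\in\mathbb Z$, are independent, take values in $[-1,1]$, and have a common density $f$ such that

$$f(u)\ge\delta>0,\qquad u\in[-1,1].\tag{2.1}$$

The characteristic $m$ is a Borel function with $|m|\le M$. The system operates in the stationary regime of

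$$X_{k+1}=AX_k+b\,m(U_k),\qquad Y_k=c^TX_k+d\,m(U_k)+Z_k ,$$

where the spectral radius of $A$ is less than one. The disturbances $Z_k$ are uncorrelated, have mean zero and variance $\sigma^2$, and are independent of the input process.

In [1], $m$ is Lipschitz on each of finitely many pieces of $[-1,1]$, and hence bounded. We understand the pieces in such conditions to be intervals, as does the proof of [1, Lemma A5]. A piecewise Lipschitz function then has bounded variation on every bounded interval. Our convergence theorem for the first estimate does not depend on this reading.

Put
$$g_r=c^TA^{r-1}b,\qquad G=\sum_{r\ge1}|g_r|<\infty,\qquad \lambda_k=m(U_k)-Em(U_0).$$
Then $|\lambda_k|\le2M$ and

$$Y_i=\mu(U_i)+Z_i+\sum_{r=1}^\infty g_r\lambda_{i-r},\tag{2.2}$$

where $\mu(u)=d\,m(u)+c^TEX_0$. The function to be estimated from $(U_1,Y_1),\dots,(U_n,Y_n)$ is $\mu$. We set it equal to zero outside $[-1,1]$. Both $|\mu|$ and $|Y_i-Z_i|$ are bounded by $B=(|d|+G)M$.

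The norm of $L^p(\mathbb R)$ is denoted by $\|\cdot\|_p$. For a random function $F$ we write

$$\|F\|=\Big(E\int_{-1}^1F^2(u)\,du\Big)^{1/2}.$$

Thus $\|F-\mu\|^2$ is the mean integrated square error of $F$.

## III. Identification Algorithms

For $t\in[-1,1]$, let

$$\Delta(t)=t-\max\big(\{-1\}\cup\{U_j:\ 1\le j\le n,\ U_j<t\}\big)$$

be the length of the gap to the left of $t$. Put $\Delta_i=\Delta(U_i)$ and $I_i=(U_i-\Delta_i,U_i]$. With probability one, $I_1,\dots,I_n$ partition $(-1,1-\Delta(1)]$. Writing $K_h(x)=h^{-1}K(x/h)$, the two estimates of [1] are

$$\hat\mu(u)=\sum_{i=1}^nY_iw_i(u),\qquad w_i(u)=\int_{I_i}K_h(u-v)\,dv,\tag{3.1}$$

$$\tilde\mu(u)=\sum_{i=1}^nY_i\Delta_iK_h(u-U_i).\tag{3.2}$$

The only change from [1] is that terms are indexed by time rather than by rank. The Borel kernel $K$ and the bandwidth $h=h(n)>0$ satisfy

$$\sup|K|<\infty,\qquad \|K\|_1<\infty,\qquad \int K(x)\,dx=1,\tag{3.3}$$

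$$h\to0,\qquad nh\to\infty\qquad\text{as }n\to\infty.\tag{3.4}$$

In particular, $\|K_h\|_2=\|K\|_2/\sqrt h$ is finite. Minkowski's integral inequality gives

$$\|w_i\|_2\le\Delta_i\|K_h\|_2.\tag{3.5}$$

From now on, $n\ge4$ and $\tau=2/(n\delta)$. Lemma A1 in the Appendix shows that $E\Delta_i^q\le q!\,\tau^q$.

## IV. Ordered Observations in Dynamic Systems

All the dependence created by the filter is dealt with in one lemma.

*Lemma 4.1:* If $K$ satisfies (3.3), then for every $h>0$ and every lag $r\ge1$,

$$\Big\|\sum_{i=1}^nw_i\lambda_{i-r}\Big\|\le\frac{36M\|K\|_2}{\delta\sqrt{nh}}.$$

*Proof:* Define $\bar\lambda_k=(\lambda_1+\dots+\lambda_k)/k$ for $k\ge1$ and $\bar\lambda_k=0$ for $k\le0$. Let $\eta_k=\lambda_k-\bar\lambda_k$.

We claim that, for fixed $u$, the variables $w_i(u)\eta_{i-r}$, $i=1,\dots,n$, are orthogonal. Take $i<j$, and put $k=i-r$ and $H=w_i(u)w_j(u)\eta_{j-r}$. We must show that $EH\eta_k=0$. Notice that $i$, $j$, and $j-r$ all exceed $k$.

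- If $k\le0$, then $H$ involves only inputs later than $U_k$. It is therefore independent of $\eta_k=\lambda_k$, whose mean is zero.
- If $k\ge1$, then $H$ is unchanged by permutations of $U_1,\dots,U_k$. Indeed, $w_i$ depends only on $U_i$ and the set $\{U_1,\dots,U_n\}$, and likewise for $w_j$, while $\eta_{j-r}$ depends only on $\lambda_{j-r}$ and $\lambda_1+\dots+\lambda_{j-r}$. Hence $EH\lambda_1=\dots=EH\lambda_k$, which gives $EH\eta_k=0$.

Orthogonality, (3.5), and $|\eta_k|\le4M$ yield

$$\Big\|\sum_iw_i\eta_{i-r}\Big\|\le4M\|K_h\|_2\Big(\sum_iE\Delta_i^2\Big)^{1/2}\le6M\tau\sqrt n\,\|K_h\|_2 .$$

The running means remain. For $k\ge1$, independence gives
$$E\bar\lambda_k^4=\frac{kE\lambda_1^4+3k(k-1)(E\lambda_1^2)^2}{k^4}\le\frac{48M^4}{k^2}.$$
Since $E\Delta_i^4\le24\tau^4$, the Schwarz inequality gives $E\Delta_i^2\bar\lambda_k^2\le36M^2\tau^2/k$. By (3.5) and the triangle inequality,

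$$\Big\|\sum_iw_i\bar\lambda_{i-r}\Big\|\le\|K_h\|_2\sum_{k=1}^n\frac{6M\tau}{\sqrt k}\le12M\tau\sqrt n\,\|K_h\|_2 .$$

The sum of the two bounds is the asserted one. ■

The variables $w_i(u)Z_i$ are orthogonal as well, so $\|\sum_iw_iZ_i\|^2\le2n\tau^2\sigma^2\|K_h\|_2^2$. Summing over the lags in (2.2) with the triangle inequality, we obtain

$$\Big\|\hat\mu-\sum_{i=1}^nw_i\,\mu(U_i)\Big\|\le\frac{(3\sigma+36GM)\|K\|_2}{\delta\sqrt{nh}}.\tag{4.1}$$

## V. Convergence of Algorithms

By (4.1), only a noise-free problem is left. For a bounded Borel function $\varphi$ on $[-1,1]$, extended by zero, define

$$\varphi^*=\sum_{i=1}^n\varphi(U_i)\mathbf 1_{I_i},\qquad R(\varphi)=\sum_{i=1}^n\int_{I_i}|\varphi(U_i)-\varphi(v)|\,dv .$$

Lemma A2 shows that $ER^2(\varphi)\le2\tau^2V^2$ if $\varphi$ has variation $V$ on $[-1,1]$. We also write $\mu_h=K_h*\mu$.

*Lemma 5.1:* As $n\to\infty$, $\|\mu^*-\mu\|\to0$. If $m$ has bounded variation, then $\|\mu^*-\mu\|^2=O(1/n)$.

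*Proof:* Suppose that $\varphi$ has variation $V$ and $|\varphi|\le C$. By Lemmas A1 and A2,

$$\|\varphi^*-\varphi\|^2\le2C\,E\|\varphi^*-\varphi\|_1\le2C\,E\{R(\varphi)+C\Delta(1)\}\le2C(\sqrt2\,V+C)\tau .$$

This proves the second assertion.

For the first, fix $\varepsilon>0$ and choose a polynomial $\varphi$ with $E(\mu-\varphi)^2(U_1)\le\varepsilon$. By (2.1), $\|\mu-\varphi\|^2\le\varepsilon/\delta$. Since $E\{\Delta_i\mid U_i\}\le\tau$,

$$\|\mu^*-\varphi^*\|^2=\sum_iE\{\Delta_i(\mu-\varphi)^2(U_i)\}\le n\tau\varepsilon=2\varepsilon/\delta .$$

We have already seen that $\|\varphi^*-\varphi\|\to0$. Thus $\limsup\|\mu^*-\mu\|\le3\sqrt{\varepsilon/\delta}$, and $\varepsilon$ is arbitrary. ■

*Theorem 5.1:* Under the assumptions of Section II, (3.3), and (3.4),

$$E\int_{-1}^1[\hat\mu(u)-\mu(u)]^2du\to0\quad\text{as }n\to\infty .$$

If $m$ has bounded variation, then also $\|\hat\mu-\mu_h\|^2=O(1/(nh))$.

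*Proof:* We have $\sum_iw_i\mu(U_i)=K_h*\mu^*$. Therefore (4.1) and Young's inequality $\|K_h*\varphi\|_2\le\|K\|_1\|\varphi\|_2$ give

$$\|\hat\mu-\mu_h\|\le\frac{(3\sigma+36GM)\|K\|_2}{\delta\sqrt{nh}}+\|K\|_1\|\mu^*-\mu\| .$$

By Lemma 5.1, this tends to zero, and it is $O(1/\sqrt{nh})$ when $m$ has bounded variation. Finally,

$$\|\mu_h-\mu\|_2\le\int|K(x)|\,\|\mu(\cdot-hx)-\mu\|_2\,dx\to0$$

by continuity of translation in $L^2$ and dominated convergence. ■

This completes the proof of the main theorem of [1]. The second algorithm needs no further analysis of the dynamics. Let $V(h)$ denote the variation of $K$ on $[-2/h,2/h]$.

*Lemma 5.2:* If $K$ satisfies (3.3), then for $|u|\le1$,

$$E[\tilde\mu(u)-\hat\mu(u)]^2\le(B^2+\sigma^2)\,ER^2\big(K_h(u-\cdot)\big).\tag{5.1}$$

Consequently,

$$\|\tilde\mu-\hat\mu\|\le\frac{4\sqrt{B^2+\sigma^2}\;V(h)}{\delta nh}.\tag{5.2}$$

*Proof:* The difference of the estimates is

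$$\tilde\mu(u)-\hat\mu(u)=\sum_iY_i\int_{I_i}[K_h(u-U_i)-K_h(u-v)]\,dv .$$

Given the whole input process, the integrals are fixed and the conditional mean of $|Y_iY_j|$ is at most $B^2+\sigma^2$. Expanding the square gives (5.1). The function $K_h(u-\cdot)$ has variation at most $V(h)/h$ on $[-1,1]$, so Lemma A2 gives (5.2). ■

*Theorem 5.2:* In addition to the assumptions of Theorem 5.1, suppose that either

(a) $V(h)/(nh)\to0$, or

(b) $f$ is square integrable.

Then

$$E\int_{-1}^1[\tilde\mu(u)-\mu(u)]^2du\to0\quad\text{as }n\to\infty .$$

If both $m$ and $K$ have bounded variation, then also $\|\tilde\mu-\mu_h\|^2=O(1/(nh))$.

*Proof:* Case (a) and the last assertion follow from Theorem 5.1 and (5.2).

In case (b), fix $\varepsilon>0$ and write $K=P+Q$, where $P$ is a step function with finitely many steps and $\|Q\|_1\le\varepsilon$. Since $Q$ is bounded, $\|Q\|_2<\infty$. With $P_h$ and $Q_h$ scaled as $K_h$ is,

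$$R\big(K_h(u-\cdot)\big)\le R\big(P_h(u-\cdot)\big)+\sum_i\Delta_i|Q_h(u-U_i)|+\varepsilon .$$

By Lemma A2, the first term on the right has norm $O(1/(nh))$. Lemma A1 and the Schwarz inequality give $E\{\Delta_i\Delta_j\mid U_i,U_j\}\le2\tau^2$. Hence the squared norm of the second term is at most

$$2\tau^2\big(n\|Q_h\|_2^2+n^2\|\,|Q_h|*f\|_2^2\big)\le\frac8{\delta^2}\Big(\frac{\|Q\|_2^2}{nh}+\varepsilon^2\|f\|_2^2\Big).$$

By (5.1), $\limsup\|\tilde\mu-\hat\mu\|$ is at most a constant times $\varepsilon$, and so it is zero. Theorem 5.1 completes the proof. ■

Condition (a) holds for every kernel of bounded variation. This includes all piecewise Lipschitz kernels with compact support and all the kernels listed in [1]. For an arbitrary piecewise Lipschitz kernel, $V(h)=O(1/h)$, so (a) also holds whenever $nh^2\to\infty$.

## VI. Convergence Rate

Let $p\ge1$ be an integer. We now assume that $m^{(p-1)}$ is absolutely continuous and $m^{(p)}$ is square integrable on $[-1,1]$. This is so if the $p$th derivative exists at every point and is square integrable, as assumed in [1], because an everywhere differentiable function with an integrable derivative is absolutely continuous [13, Theorem 7.21].

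*Theorem 6.1:* Assume the conditions of Section II and the smoothness just stated. Suppose that $K$ satisfies (3.3), has compact support, and

$$\int x^qK(x)\,dx=0,\qquad q=1,\dots,p-1.\tag{6.1}$$

If $h(n)$ is of exact order $n^{-1/(2p+1)}$, then for every $0<\epsilon<1$,

$$E\int_{|u|\le1-\epsilon}[\hat\mu(u)-\mu(u)]^2du=O\big(n^{-2p/(2p+1)}\big).$$

The same bound holds for $\tilde\mu$ if $K$ has bounded variation, in particular if it is piecewise Lipschitz.

*Proof:* Take $h$ so small that $K_h$ vanishes outside $[-\epsilon,\epsilon]$. For $|u|\le1-\epsilon$, Taylor's formula and (6.1) give

$$\mu_h(u)-\mu(u)=\int K(x)\frac{(-hx)^p}{(p-1)!}\int_0^1(1-s)^{p-1}\mu^{(p)}(u-shx)\,ds\,dx .$$

By Minkowski's inequality, the $L^2$ norm of this function on $|u|\le1-\epsilon$ is at most

$$\frac{|d|\,h^p}{p!}\,\|m^{(p)}\|_{L^2[-1,1]}\int|x|^p|K(x)|\,dx .$$

Since $m$ has bounded variation, Theorems 5.1 and 5.2 bound the errors in question by $O(h^{2p}+1/(nh))$. Substituting $h(n)$ gives the result. ■

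## VII. Example of Divergence

Theorem 5.2 of [1] asserts that $\tilde\mu$ converges for every piecewise Lipschitz kernel satisfying (3.3), with neither (a) nor (b) assumed. The following example refutes this. It is not used in the proofs above.

*Proposition 7.1:* Let $m\equiv1$, $d=1$, $A=0$, $c=0$, and $Z_k=0$, so that $Y_k=1$ and $\mu=1$ on $[-1,1]$. Let $h(n)=n^{-12/13}$. There are a density satisfying (2.1) and a nonnegative Lipschitz kernel satisfying (3.3) for which $\limsup_n\|\tilde\mu-\mu\|=\infty$.

*Proof:* Let $N$ run over $2,4,8,\dots$, and let $J_N$ be the set of integers in $(N^{11},2N^{11}]$. Define

$$K(x)=\sum_N\sum_{j\in J_N}\max\big(N^{-6}-|x-j|,\,0\big).$$

The triangles have disjoint supports, and those of level $N$ have total area $1/N$. Thus $K$ is bounded, Lipschitz, and has unit integral. Next, on $[-1,1]$, put

$$f=\frac13+\sum_NN^5\mathbf 1_{S_N},\qquad S_N=\bigcup_{j\in J_N}\big[jN^{-12}-N^{-18},\,jN^{-12}\big].$$

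The set $S_N$ lies in $(1/N,2/N]$ and has measure $N^{-7}$. Since $\sum_NN^{-2}=1/3$, $f$ is a density.

Fix $N\ge8$ and take $n=N^{13}$, so that $h=N^{-12}$. Let
$$W=\sum_i\Delta_i\mathbf 1\{U_i\in S_N\}.$$
If $s$ belongs to the $j$th interval of $S_N$, then $(s-1/n,s)\subset((j-1)h,jh]$. On the latter interval, $f$ equals $1/3$ plus a single peak of mass $1/n$. Hence $(s-1/n,s)$ has probability at most $2/n$, and
$$P\{\Delta_1\ge1/n\mid U_1=s\}\ge(1-2/n)^{n-1}\ge1/9 .$$
It follows that $EW\ge P\{U_1\in S_N\}/9\ge N^{-2}/9$.

Now let $T$ be the union of the intervals $[jh-2N^{-18},\,jh+N^{-18}]$ over integers $j\in(2N^{11},4N^{11}]$. It lies in $[-1,1]$ and has measure at most $6N^{-7}$. If $s\in S_N$ and $x$ is in the support of a triangle of level $N$, then $s+hx\in T$. So $\int_TK_h(u-s)\,du\ge1/N$ for all $s\in S_N$.

All terms of $\tilde\mu$ are nonnegative, and therefore $\int_T\tilde\mu(u)\,du\ge W/N$. The Schwarz and Jensen inequalities give

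$$\|\tilde\mu\|^2\ge\frac{(EW/N)^2}{6N^{-7}}\ge\frac N{486}.$$

As $\|\mu\|=\sqrt2$, the proposition follows. ■

## VIII. Final Remarks

The proofs use the linear subsystem only through (2.2) and $G<\infty$. They therefore apply to every causal filter with an absolutely summable impulse response. The input density enters (4.1), (5.2), and the rates only through $\delta$, which makes explicit the insensitivity to its shape found in [1].

Lemma 4.1 also repairs a step in [1]. As printed, Lemma B1 there bounds by $O(1/n)$ the mean *absolute value* of the product of two rearranged errors. For a uniform input, $m(u)=\operatorname{sign}u$, $A=0$, and $b=c=1$, that absolute value equals one. The factor $1/n$ must come from cancellation, and the orthogonality in Section IV supplies it.

## Appendix A. Spacings

Recall that $n\ge4$ and $\tau=2/(n\delta)$.

*Lemma A1:* For $t\in[-1,1]$, integers $q\ge1$, and indices $i,j\in\{1,\dots,n\}$, possibly equal,

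$$E\Delta^q(t)\le q!\,\tau^q,\qquad E\{\Delta_i^q\mid U_i,U_j\}\le q!\,\tau^q .$$

*Proof:* If $\Delta(t)>s$, then $(t-s,t)$ lies in $[-1,1]$ and contains no observation. By (2.1), each observation falls in such an interval with probability at least $\delta s$. Even after we fix $U_i$ and $U_j$ and take $t=U_i$, at least $n-2\ge n/2$ independent observations remain. In both cases, then, the probability that the gap exceeds $s$ is at most $e^{-n\delta s/2}=e^{-s/\tau}$. Integrate this against $qs^{q-1}ds$. ■

*Lemma A2:* If $\varphi$ has variation $V<\infty$ on $[-1,1]$, then $ER^2(\varphi)\le2\tau^2V^2$.

*Proof:* Let $\nu$ be the Stieltjes measure of the variation function of $\varphi$. It has total mass $V$, and $|\varphi(y)-\varphi(x)|\le\nu([x,y])$ for $x\le y$. For $t\in I_i$, the distance from $t$ to the left end of $I_i$ is $\Delta(t)$. By Fubini's theorem,

$$R(\varphi)\le\sum_i\int_{I_i}\nu([v,U_i])\,dv=\sum_i\int_{I_i}\Delta(t)\,\nu(dt)\le\int\Delta(t)\,\nu(dt).$$

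The Schwarz inequality and Lemma A1 give $ER^2(\varphi)\le V\int E\Delta^2(t)\,\nu(dt)\le2\tau^2V^2$. ■
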